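# The Number of Agents Needed for Best Arm Identification with Private One-Way Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many agents are needed to find an $\epsilon$-optimal arm among $K$ when an adversary who intercepts any one agent must not name such an arm with probability above $p=1-\eta$. This is the $(\epsilon,\eta)$-privacy problem of Féraud et al. (2019) and Rio et al. (2023), whose voting threshold has order $p^{-1}\log(1/\delta)$ for failure probability $\delta$. We consider one-way protocols, in which agents share no randomness and receive no feedback. Privacy is required under every prior that gives each arm probability at most $2/K$ of being $\epsilon$-optimal. For $p\ge 4/K$, we construct a protocol with $\tilde O\big(p^{-1/3}+1/(p\sqrt K)\big)$ agents. We prove that both terms are necessary up to logarithmic factors, whatever the number of samples and the length of the messages. The first term is necessary for every $\delta\le 1/2$. The second is necessary once $\delta\le K^{-Ct}$, where $t=\lceil \log K/\log(pK)\rceil$ and $C$ is an absolute constant.

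## 1. Introduction

A company that tunes a product on many devices may wish to keep the winning configuration from its competitors. If a competitor can tap one device, the answer has to be divided among several, so that the coordinator can recover it and the competitor cannot. Féraud et al. (2019) formalized this goal as $(\epsilon,\eta)$-privacy, and Rio et al. (2023) pursued it with CORRUPTED ELIMINATION. Both algorithms discard an arm after about $\log\delta/\log\eta$ agents have voted against it. When the permitted guessing probability $p=1-\eta$ is at most $1/2$, this threshold has order $p^{-1}\log(1/\delta)$.

Agents are a different resource from samples. A device can be left running for longer, but the number of independent devices is fixed by the deployment. Rio et al. raise the question of what more informative messages could achieve. We therefore allow arbitrary messages and unlimited sampling, and ask how far the number of agents can be reduced.

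If the $\epsilon$-optimal arm is unique, $\lceil\log_2K\rceil$ agents suffice, since each can send one bit of its index. The difficulty comes from near-ties. When many arms are acceptable, agents that cannot talk to each other may describe different ones, and their partial descriptions do not fit together.

We determine the cost of this disagreement for one-way protocols, under the prior-based definition of privacy in Section 3. For $p\ge4/K$ and $t=\lceil\log K/\log(pK)\rceil$, the results are as follows, up to constant factors.

| | Number of agents | Failure probability |
|---|---|---|
| Sufficient (Prop. 4.2) | $\big(p^{-1/3}+\frac1{p\sqrt K}\big)\log^{5/2}K\,\log\frac1\delta$ | $\delta\le1/2$ |
| Necessary (Prop. 5.1) | $p^{-1/3}/\log^{5/3}K$ | $\delta\le 1/2$ |
| Necessary (Prop. 5.2) | $\frac1{p\sqrt K}\big/\big(t^2\log^2K\big)$ | $\delta\le K^{-Ct}$ |

Thus, for $p\ge K^{-3/4}$, the factor $1/p$ in the voting threshold can be replaced by its cube root, and by nothing smaller, up to logarithms. For smaller $p$ the second term takes over, and at $p=4/K$ the answer at high confidence is about $\sqrt K$.

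**Structure of the paper.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the protocol, GRID VOTING, and Section 5 the lower bounds. Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Related Work

Fixed-confidence identification of an $\epsilon$-optimal arm goes back to Even-Dar et al. (2006). The closest works to ours are Féraud et al. (2019) and Rio et al. (2023), which analyze specific voting algorithms. The lower bounds they quote are the single-agent sample bounds, which do not involve privacy. Cohen & Günlü (2025) hide the best arm from an observer of the pulls of a single learner. We know of no earlier lower bound on the number of agents under $(\epsilon,\eta)$-privacy.

Comparing an adversary's success before and after an observation is standard (Evfimievski et al., 2003; Alvim et al., 2012). Our protocol has bounded maximal leakage in the sense of Issa et al. (2020). Lower bounds for locally private selection (Ullman, 2018) and protocols for distributed simulation (Acharya et al., 2018) concern users who hold one sample each. Our agents may know the means to any precision.

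Several of our tools have earlier sources. Matching a row with a column comes from private-coin protocols for equality, as does the idea of sampling a player's message repeatedly (Ambainis, 1996; Babai & Kimmel, 1997). Isolation by random subsets is due to Valiant & Vazirani (1986). Topological arguments that force a learner to spread its output appear in Chase et al. (2023) and Dixon et al. (2023). Lemma A.5 is modeled on the planting proof of the spread lemma (Alweiss et al., 2021; Mossel et al., 2022). The proof of Proposition 5.2 adapts the use of fingerprints and hard-core measures in the container lemma of Campos & Samotij (2024). The versions we need are proved in full.

## 3. Multi-Agent BAI with Private One-Way Communications

### 3.1. One-Way Protocols

An *instance* consists of $K$ reward distributions on $[0,1]$ with means $\mu_k$. Let $\Delta_k=\max_l\mu_l-\mu_k$. For a fixed $\epsilon\in(0,1)$, arm $k$ is *$\epsilon$-optimal* if $\Delta_k\le\epsilon$.

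**Definition 3.1.** *(One-way protocol)* Each of $N$ agents pulls arms adaptively using its own randomness, stops almost surely, and sends a message $Y_n$ from a countable set. An agent receives no messages and does not observe the activity of the others. The coordinator outputs an arm as a possibly randomized function of $(Y_1,\dots,Y_N)$. The protocol is *$\delta$-correct* if, on every instance, this arm is $\epsilon$-optimal with probability at least $1-\delta$.

Agents may run different programs. The message may be an entire list of votes together with the local times at which they were cast.

### 3.2. Protecting the Output

Rio et al. (2023, Definition 3.7) require that one agent's messages do not let an adversary infer an $\epsilon$-optimal arm with probability above $1-\eta$. To make this precise, we must say what the adversary knows beforehand. We allow any prior knowledge that leaves it within a factor two of a uniform guess.

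**Definition 3.2.** *($(\epsilon,\eta)$-privacy)* A finitely supported prior on instances is *uninformative* if every arm is $\epsilon$-optimal with probability at most $2/K$. A protocol is *$(\epsilon,\eta)$-private* if, for every uninformative prior, every agent $n$ and every function $\phi$,
$$\mathbb P\big(\phi(Y_n)\text{ is }\epsilon\text{-optimal}\big)\le 1-\eta .$$

**Notation.** We write $p=1-\eta$ and $L=pK$, and assume throughout that $4/K\le p<1$ and $0<\delta\le1/2$. We denote by $N^\star$ the least number of agents in a $\delta$-correct, $(\epsilon,\eta)$-private one-way protocol. Logarithms are natural, and all implied constants are absolute.

### 3.3. Scope of the Model

Any lower bound must restrict feedback. If the coordinator can send a key that the adversary does not see, one agent can encrypt its answer with a one-time pad. The algorithms of Féraud et al. and Rio et al. inform agents of globally eliminated arms. They fall under Definition 3.1 when this step is removed, and our lower bounds do not cover the step itself.

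The order $p^{-1}\log(1/\delta)$ is easy to attain under our definitions: each agent finds an $\epsilon$-optimal arm and announces it with probability $p/4$. Rio et al. also discuss a smaller threshold, with $\eta$ replaced by a parameter that depends on the probability $\xi$ of erasing a vote. Their Proposition 5.1, however, counts the adversary as successful only when no vote is erased. Suppose an agent votes against all $K-1$ suboptimal arms and $(1-\xi)^{K-1}=p$. By Jensen's inequality, a uniform guess among the arms with no visible vote succeeds with probability at least
$$\frac1{1+(K-1)\xi}\ge\frac1{1+\log(1/p)}>p .$$
That calibration therefore does not give privacy against a guessing adversary.

## 4. Grid Voting

If many arms are nearly optimal, an agent can announce one fairly often while announcing each particular arm rarely. If few are, we place the arms in public grids. One agent reports the row of a good arm and another reports its column. They need to choose the same grid, which is a birthday problem. The two costs balance when about $p^{-2/3}$ arms are good.

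Set $h=\lceil\log_2K\rceil$, $\beta=\epsilon/(4h+2)$ and $m_0=\lceil p^{-2/3}\rceil$. Let $S(x)=\{k:\Delta_k\le x\beta\}$, and let $\hat S(x)$ be the same set computed from an agent's empirical means.

A *level* is an integer $i\in\{0,\dots,h-1\}$. A *scale* is a power of two $m$ with $1\le m<m_0$. For scale $m$, a *grid* is a $d\times d$ array of arms, with $d=\lceil\sqrt{K/m}\rceil$ and repetitions allowed. We fix the list of $H=O(m\log K)$ grids given by Lemma A.1, and set
$$\sigma=\frac1H\min\Big\{1,\frac L{4d}\Big\},\qquad u=\Big\lceil\frac1{\sigma\sqrt H}\Big\rceil,\qquad \gamma_0=e^{-32}.$$
A grid is *clean* for an agent at level $i$ if exactly one cell holds an arm of $\hat S(4i+3)$, and this arm lies in $\hat S(4i+1)$.

> **Algorithm 1** GRID VOTING
>
> **Roles.** Use $\lceil4p^{-1/3}\log(2/\delta)\rceil$ announcers. For each level and scale, use $\lceil18\gamma_0^{-1}\log(2/\delta)\rceil$ batches, each with $u$ row agents and $u$ column agents.
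>
> 1. Every agent pulls every arm $\lceil2\beta^{-2}\log(4KN/\delta)\rceil$ times.
> 2. An announcer selects $\min\{m_0,|\hat S(4h+1)|\}$ arms of $\hat S(4h+1)$. It sends at most one of them, each with probability $p/4$.
> 3. A row agent reports at most one clean grid, each with probability $\sigma$. It sends the index of the grid and the row of the distinguished cell. A column agent does the same with the column.
> 4. The coordinator outputs an announced arm if there is one. Otherwise, if a row agent and a column agent of one batch report the same grid, it outputs the arm in the reported row and column. Otherwise it outputs arm 1.

Silence counts as a message. The probabilities in steps 2 and 3 sum to at most one, since $m_0p/4\le1/2$ and $H\sigma\le1$.

**Proposition 4.1.** *(Privacy of GRID VOTING)* *Under any prior, the best guess based on one message succeeds with probability at most $L/2$ times that of the best guess made without it. In particular, GRID VOTING is $(\epsilon,\eta)$-private.*

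**Proposition 4.2.** *(Failure probability and number of agents)* *GRID VOTING is $\delta$-correct and uses*
$$O\Big(\Big(p^{-1/3}+\frac1{p\sqrt K}\Big)\log^{5/2}K\,\log\frac1\delta\Big)$$
*agents, each sending $O(\log K)$ bits.*

## 5. Lower Bounds on the Number of Agents

Both lower bounds hold for Bernoulli rewards and every $\epsilon\in(0,1)$. We split the arms into $m$ groups and hide one good arm in each. A fixed-point argument tunes their means so that the coordinator outputs each good arm with probability at least $1/(2m)$. We then show that, with too few agents, a small number of repeated messages would reveal more about the $m$ hidden arms than they can carry.

**Proposition 5.1.** *(Cube-root bound)* *There is an absolute constant $C$ such that, for every $\delta\le1/2$,*
$$N^\star\ge\frac{p^{-1/3}}{C\log^{5/3}K}.$$

The proof follows the conditional probability of a given output as the messages are revealed. This probability can jump by a factor much larger than $\sqrt m$ essentially only once. Repeated sampling reproduces all the other steps, and privacy limits the total weight of the candidates for the remaining one.

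**Proposition 5.2.** *(High-privacy bound)* *There is an absolute constant $C$ such that, with $t=\lceil\log K/\log L\rceil$ and $\delta\le K^{-Ct}$,*
$$N^\star\ge\frac1{C\,t^2\log^2K}\cdot\frac1{p\sqrt K}.$$

Here several jumps may occur, and enumerating their candidates is too costly. We replace the enumeration by a random set of messages, weighted so that it suggests few arms. The condition on $\delta$ is polynomial in $K$ whenever $L$ is a fixed positive power of $K$.

The three bounds determine the exponent of $N^\star$.

**Corollary 5.3.** *Fix $a\in(0,1]$, let $p=4K^{-a}$ and $\delta=\exp(-\log^3K)$, and let $K\to\infty$. Then*
$$N^\star=K^{\max\{a/3,\;a-1/2\}+o(1)}.$$
*For $a\le3/4$, the same holds for every constant $\delta\le1/2$.*

For comparison, the voting threshold is $K^{a+o(1)}$ in this regime.

## 6. Discussion

For one-way protocols, near-ties raise the number of agents from logarithmic to polynomial in $1/p$, and Corollary 5.3 gives the exact exponent at high confidence. A short shared seed does not change this. Consider a protocol with $N$ agents and $b$ uniformly random shared bits. Running one copy for each seed value gives a one-way protocol with $2^bN$ agents and guessing probability at most $2^bp$. Hence $b=o(\log K)$ leaves the exponents unchanged.

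Three questions remain. For constant $\delta$ and $p<K^{-3/4}$, we only locate $N^\star$ between $p^{-1/3}$ and $1/(p\sqrt K)$, up to logarithms. Our lower bounds use priors that are not invariant under relabeling of the arms, so they say nothing about a definition restricted to invariant priors. Finally, we have not tried to minimize the number of pulls.

## A. Proofs

### A.1. Grid Voting

**Proof of Proposition 4.1.** Whatever the rewards, an agent sends a message $y$ with probability at most $\tau(y)$, where $\tau(y)$ is $1$ for silence, $p/4$ for an announced arm, and $\sigma$ for a grid report. An announcer has $K$ non-silent messages and any other agent has $Hd$. In both cases $\sum_y\tau(y)\le1+L/4\le L/2$. For any prior $\pi$ and rule $\phi$, the probability of success is therefore at most
$$\sum_y\tau(y)\,\pi\big(\phi(y)\text{ is }\epsilon\text{-optimal}\big)\le\frac L2\max_k\pi(k\text{ is }\epsilon\text{-optimal}).$$
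For an uninformative prior, this is at most $L/K=p$. ∎

For sets of arms $A\subseteq A'$, say that a grid *isolates* $(A,A')$ if exactly one cell holds an arm of $A'$, and this arm lies in $A$.

**Lemma A.1.** *For each scale $m$ there is a list of $H=O(m\log K)$ grids such that every pair $A\subseteq A'$ with $|A|\ge m$ and $|A'|\le\min\{4m,K/2\}$ is isolated by at least $\gamma_0H/2$ of them.*

*Proof.* Fill the cells independently and uniformly. Since $K/m\le d^2\le4K/m$ and $1-x\ge e^{-2x}$ on $[0,1/2]$, a grid isolates a given pair with probability
$$d^2\frac{|A|}K\Big(1-\frac{|A'|}K\Big)^{d^2-1}\ge e^{-32}=\gamma_0 .$$
By Chernoff's bound, a given pair has fewer than $\gamma_0H/2$ isolating grids with probability at most $e^{-\gamma_0H/8}$. There are at most $(2K+1)^{4m}$ pairs, so $H=\lceil33m\log(2K+1)/\gamma_0\rceil$ suffices. ∎

**Proof of Proposition 4.2.** By Hoeffding's inequality, with probability at least $1-\delta/2$ all empirical means are within $\beta/2$ of the true means. Condition on any empirical means with this property. Then every agent has
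$$S(x-1)\subseteq\hat S(x)\subseteq S(x+1)\quad\text{for all }x,$$
and the agents' remaining random choices are independent.

*A decoded arm is $\epsilon$-optimal.* An announced arm lies in $S(4h+2)$, which is the set of $\epsilon$-optimal arms. If a grid is clean for an agent at level $i$, its distinguished cell is the only cell holding an arm of $S(4i+2)$. Two agents of a batch that report the same grid therefore describe the same cell, and its arm is $\epsilon$-optimal.

*Some arm is decoded.* Suppose first that $|S(4h)|\ge m_0$. Each announcer then speaks with probability $m_0p/4\ge p^{1/3}/4$, so all are silent with probability at most $\delta/2$.

Otherwise $|S(4h)|<p^{-2/3}\le K/4$. Since $|S(0)|\ge1$ and $2^h\ge K$, some level $i$ has $|S(4i+4)|\le2|S(4i)|$. Let $m$ be the scale with $m\le|S(4i)|<2m$. By Lemma A.1, the number $H'$ of grids isolating $(S(4i),S(4i+4))$ is at least $\gamma_0H/2$. These grids are clean for every agent at this level and scale.

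In one batch, let $Z$ count the pairs of a row agent and a column agent that report the same isolating grid. Since $1/\sqrt H\le u\sigma\le2/\sqrt H$, we have $\mathbb EZ=u^2\sigma^2H'\in[\gamma_0/2,4]$. Separating the terms of $Z^2$ by whether two pairs share both agents, one or none gives
$$\mathbb EZ^2\le\mathbb EZ\,(1+2u\sigma+\mathbb EZ)\le9\,\mathbb EZ .$$
Hence $\mathbb P(Z>0)\ge\gamma_0/18$, and all batches fail with probability at most $\delta/2$.

*Size.* We have
$$u\le1+\sqrt H+\frac{4d\sqrt H}L=O\Big(\Big(p^{-1/3}+\frac{\sqrt K}L\Big)\sqrt{\log K}\Big).$$
There are $O(\log^2K)$ pairs of a level and a scale, which gives the stated count. Each agent has $K^{O(1)}$ possible messages. ∎

### A.2. Common Steps for the Lower Bounds

Fix a $\delta$-correct, $(\epsilon,\eta)$-private one-way protocol with $N$ agents, and an integer $1\le m\le K$. Let $q=\lfloor K/m\rfloor$ and identify $mq$ of the arms with $[m]\times[q]$. For $s\in[q]^m$, write $A_s=\{(j,s_j):j\in[m]\}$. Whenever $s$ is random, it is uniform. For a measure $\nu$ and a function $g$, we write $\nu(g)=\sum_y\nu(y)g(y)$.

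**Lemma A.2.** *(Balanced instances)* *For every $s$ there is a Bernoulli instance $\mu^s$ whose $\epsilon$-optimal arms lie in $A_s$, and on which every arm of $A_s$ is output with probability at least $1/(2m)$.*

*Proof.* For a probability vector $w$ on $[m]$, give arm $(j,s_j)$ mean $w_j/\max_lw_l$, and give all other arms mean $0$. Since $\epsilon<1$, only arms $(j,s_j)$ with $w_j>0$ can be $\epsilon$-optimal. Let $f_j(w)$ be the probability of output $(j,s_j)$.

The probability of each output is a countable sum, over finite reward histories, of nonnegative polynomials in the means. It is therefore lower semicontinuous. The $K$ output probabilities sum to one, so each is continuous.

Following Nash (1951), put $v=\sum_jw_jf_j(w)$ and $z_j=(v-f_j(w))_+$. By Brouwer's theorem, the map $w\mapsto(w+z)/(1+\sum_jz_j)$ has a fixed point, at which $z_j=w_j\sum_lz_l$. If $z\ne0$, then $f_j<v$ on the whole support of $w$, contradicting the definition of $v$. So $f_j\ge v$ for every $j$, with equality on the support. Correctness gives $mv\ge1-\delta\ge1/2$. ∎

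Let $P^0_{n,s}$ be the law of $Y_n$ on $\mu^s$.

**Lemma A.3.** *(Domination)* *For each $n$ there is a measure $\tau_n$ of mass at most $3L\lceil6\log K\rceil$ such that*
$$\mathbb E_s\sum_y\big(P^0_{n,s}(y)-\tau_n(y)\big)_+\le3L/q .$$

*Proof.* Draw $z=q\lceil6\log K\rceil$ independent uniform vectors $s^1,\dots,s^z$, and set $\Gamma=\sum_y\max_iP^0_{n,s^i}(y)$. By Chernoff's bound, with probability at least $1-1/K$ every arm lies in at most $2z/q$ of the sets $A_{s^i}$.

On this event, consider the following prior. With probability $q/(2K)$, take $\mu^{s^i}$ for a uniform $i$. Otherwise, give one uniformly chosen arm mean $1$ and the others mean $0$. This prior is uninformative. An adversary can pick the index $i$ of maximum likelihood and name a best arm of $\mu^{s^i}$. It succeeds with probability at least $\frac q{2K}\cdot\frac\Gamma z$, so privacy gives $\Gamma\le2Lz/q$. Since always $\Gamma\le z$, we obtain $\mathbb E\Gamma\le3Lz/q$.

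Define $\tau_n(y)=\mathbb E\max_{i<z}P^0_{n,s^i}(y)$, which has mass at most $\mathbb E\Gamma$. By Jensen's inequality and exchangeability,
$$\mathbb E_s\big(P^0_{n,s}(y)-\tau_n(y)\big)_+\le\mathbb E\Big(P^0_{n,s^z}(y)-\max_{i<z}P^0_{n,s^i}(y)\Big)_+\le\frac1z\,\mathbb E\max_{i\le z}P^0_{n,s^i}(y).$$
Summing over $y$ completes the proof. ∎

**Truncation.** Add a symbol $\perp$ with $\tau_n(\perp)=1$. Let $P_{n,s}$ equal $\min\{P^0_{n,s},\tau_n\}$ on the original messages, with its remaining mass on $\perp$. Then $P_{n,s}\le\tau_n$, and $\tau_n$ has mass at most $\ell$, where
$$\ell=1+3L\lceil6\log K\rceil\ge27L,\qquad D=N\ell=O(NL\log K).$$
Let $P_s=\bigotimes_nP_{n,s}$. Let $g_k(y)$ be the probability that the coordinator outputs $k$ on transcript $y$, set to zero if $y$ contains $\perp$. Truncation only lowers output probabilities, so
$$\sum_{k\notin A_s}P_s(g_k)\le\delta. \tag{1}$$

Put $\alpha=1/(4m)$, and call $(s,j)$ *good* if $P_s(g_{(j,s_j)})\ge\alpha$. The total output probability lost to truncation is at most $3NL/q$ on average over $s$. By Lemma A.2, each pair that is not good accounts for a loss of at least $1/(4m)$. The fraction of such pairs is thus at most $12NL/q$, and
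$$q\ge5D\quad\Longrightarrow\quad\text{at least }9/10\text{ of the pairs }(s,j)\text{ are good.} \tag{2}$$

Given $s$, let $W$ consist of $R$ independent samples from each $P_{n,s}$. Let $\hat P_n$ be the empirical law of the samples $W_n$ of agent $n$. Each sample has relative entropy at most $\log\ell$ with respect to the normalization of $\tau_n$. Therefore
$$I(s;W)\le RN\log\ell. \tag{3}$$

**Lemma A.4.** *(Lists)* *Let $V$ be a random variable, $\Lambda$ a set of arms determined by $V$, and $\theta>1$. Then*
$$\mathbb E|\Lambda\cap A_s|\,\log\theta\le I(s;V)+\theta\,\mathbb E|\Lambda|/q .$$

*Proof.* For a fixed set $\Lambda$ and uniform $s$, independence of the coordinates gives $\log\mathbb E\,\theta^{|\Lambda\cap A_s|}\le\theta|\Lambda|/q$. Apply the inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^F$, with $\pi$ uniform and $\nu$ the law of $s$ given $V$. Then average over $V$. ∎

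**Jumps and cores.** Fix a good pair $(s,j)$ and abbreviate $P=P_s$, $P_n=P_{n,s}$ and $g=g_{(j,s_j)}$. Fix an integer $t\ge1$ and parameters
$$B\ge20(t+1)\,\alpha^{-1/(t+1)},\qquad R=\lceil400B\log(1/\alpha)\rceil. \tag{4}$$
Let $G_n=\mathbb E_P[g\mid y_1,\dots,y_n]$ and $r_n=G_n/G_{n-1}$, with $r_n=1$ if $G_{n-1}=0$. Step $n$ is a *jump* if $r_n>B$. Let $J(y)$ be the set of jumps, and $b_n$ the $P_n$-probability of a jump given $y_1,\dots,y_{n-1}$. Define
$$\mathcal G=\Big\{y:|J(y)|\le t,\ \sum_nb_n\le1\Big\},\qquad\nu_W(y)=\prod_{n\in J(y)}P_n(y_n)\prod_{n\notin J(y)}\hat P_n(y_n).$$

A *letter* is a pair $x=(n,y_n)$. We write $P(x)=P_n(y_n)$ and $\tau(x)=\tau_n(y_n)$, and extend these to finite sets of letters by multiplication. The *core* of $y$ is $c(y)=\{(n,y_n):n\in J(y)\}$. Since $r_n$ has conditional mean one, every letter of a core has $P(x)\le1/B$.

**Lemma A.5.** *(Planting)*

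*(i) With probability at least $7/10$ over $W$, we have $\nu_W(g\mathbb 1_{\mathcal G})\ge\alpha/2$.*

*(ii) For every $W$ and every finite set $F$ of letters, $\nu_W\{y\in\mathcal G:c(y)\supseteq F\}\le e\,P(F)$.*

*Proof.* (i) Let $a=P(g)\ge\alpha$, and let $\mathbb P$ be the law of $W$. Define
$$\mathbb Q(y,W)=\mathbb P(W)\,\nu_W(y)\,g(y)/a .$$
Since $g/a=\prod_nr_n$, this law can be generated one step at a time. Given the past, $(y_n,W_n)$ has probability $P_n^{\otimes R}(W_n)\,r_n\,P_n(y_n)$ at a jump, and $P_n^{\otimes R}(W_n)\,r_n\,\hat P_n(y_n)$ otherwise. These weights sum to one, and the marginal law of $y$ is $gP/a$.

We first show that the marginal law $\mathbb Q_W$ is close to $\mathbb P$. Given the past, the density of $W_n$ with respect to $P_n^{\otimes R}$ is a constant plus the average of $r_n\mathbb 1\{r_n\le B\}$ over the $R$ samples. Its $\chi^2$-divergence is therefore
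$$\frac1R\operatorname{Var}_{P_n}\big(r_n\mathbb 1\{r_n\le B\}\big)\le\frac1R\,\mathbb E_{P_n}\big(r_n\mathbb 1\{r_n\le B\}-1\big)^2\le\frac{2B}R\,\mathbb E_{P_n}\varphi(r_n),$$
where $\varphi(r)=r\log r-r+1$. The last step uses $(r-1)^2\le2B\varphi(r)$ on $[0,B]$ and $\varphi(r)\ge1$ for $r\ge e$. The quantity $\mathbb E_{P_n}\varphi(r_n)$ is the conditional relative entropy of $y_n$ under $\mathbb Q$ with respect to $P_n$. By the chain rule, convexity and $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\mathbb Q_W\|\mathbb P)\le\frac{2B}R\,\mathrm{KL}(gP/a\,\|\,P)\le\frac{2B}R\log\frac1\alpha\le\frac1{200}.$$
By Pinsker's inequality, the total variation distance is at most $1/20$.

Next we show that $\mathbb Q(\mathcal G)\ge9/10$. Under $\mathbb Q$, the process $1/G_n$ is a nonnegative supermartingale. Apply the maximal inequality from time $0$ and from each of the first $t$ jumps. Outside an event of probability $1/20$, the process $G$ never falls by a factor $20(t+1)$ from its value at any of these times. In that case, $t+1$ jumps would give
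$$G_n>a\Big(\frac B{20(t+1)}\Big)^{t+1}\ge1,$$
which is impossible. Hence $\mathbb Q(|J|>t)\le1/20$.

Moreover, $Bb_n$ is at most the conditional $\mathbb Q$-probability of a jump at step $n$. The sum of $b_n$ over the steps preceded by at most $t$ jumps thus has expectation at most $(t+1)/B\le1/20$. By Markov's inequality, $\mathbb Q(|J|\le t,\ \sum_nb_n>1)\le1/20$.

Finally, let $\mathcal E=\{W:\nu_W(g\mathbb 1_{\mathcal G})<a/2\}$. By the definition of $\mathbb Q$, we have $\mathbb Q(W\in\mathcal E,\ y\in\mathcal G)\le\mathbb P(\mathcal E)/2$. Therefore
$$\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)+\frac1{20}\le\frac{\mathbb P(\mathcal E)}2+\frac1{10}+\frac1{20},$$
which gives $\mathbb P(\mathcal E)\le3/10$.

(ii) Multiply the $n$th factor of $\nu_W$ by $e^{-b_n}$. Given the past, the total weight of step $n$ is at most $e^{-b_n}(1+b_n)\le1$. If $F$ prescribes a jump with letter $x$ at that step, the weight is at most $P(x)$. Summing over $y_N,\dots,y_1$ in this order gives at most $P(F)$. On $\mathcal G$, the product of the inserted factors is at least $1/e$. ∎

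Call $(s,j,W)$ *useful* if $(s,j)$ is good and the inequality in (i) holds. If $q\ge5D$ and $j$ is uniform, then by (2),
$$\mathbb P\big((s,j,W)\text{ is useful}\big)\ge0.63. \tag{5}$$

### A.3. The Cube-Root Bound

**Proof of Proposition 5.1.** If $K<1000D$, then $N=\Omega(1/(p\log K))$ and the claim follows. Otherwise take $m=\lfloor K/(1000D)\rfloor$, so that $m\ge K/(2000D)$ and $q\ge999D$. In (4), take $t=1$ and $B=80\sqrt m$, so that $R=O(\sqrt m\log K)$.

Define the measure
$$\bar\nu_W=\bigotimes_n\hat P_n+\sum_n\tau_n\otimes\bigotimes_{n'\ne n}\hat P_{n'} .$$
It is determined by $W$ and has mass at most $1+D\le2D$. Transcripts in $\mathcal G$ have at most one jump, so $\nu_W\le\bar\nu_W$ on $\mathcal G$ for every good pair $(s,j)$.

Let $\Lambda=\{k:\bar\nu_W(g_k)\ge\alpha/2\}$. Since $\sum_kg_k\le1$, we have $|\Lambda|\le16mD$. The arm $(j,s_j)$ lies in $\Lambda$ whenever $(s,j,W)$ is useful, so $\mathbb E|\Lambda\cap A_s|\ge0.63m$ by (5). Lemma A.4 with $\theta=e^4$, together with (3), gives
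$$2.52\,m\le RN\log\ell+\frac{16e^4mD}q\le RN\log\ell+m .$$
Hence $\sqrt m=O(N\log^2K)$. Since $m=\Omega(1/(pN\log K))$, we conclude that $N^3=\Omega(1/(p\log^5K))$. ∎

### A.4. The High-Privacy Bound

**Proof of Proposition 5.2.** Take $m=\lfloor\sqrt K\rfloor$, so that $q\ge m$. If $q<5D$, then $N=\Omega(\sqrt K/(L\log K))$ and the claim follows. Assume $q\ge5D$, which also gives $N\le D\le K$. Since $1/\alpha\le4K\le L^{t+1}$, we may take $B=20(t+1)L$ in (4). Then $R=O(tL\log K)$, and (3) gives $I(s;W)=O(tD\log K)$.

A *pattern* is a set of at most $t$ letters belonging to distinct agents. For a pattern $c$, let $v_k(c)$ be the expectation of $g_k$ when the agents in $c$ send their prescribed letters and every other agent $n$ sends an independent draw from $\hat P_n$. Set
$$\zeta=\frac{\alpha}{4(N+1)^t}.$$
A set $E$ of letters *points to* $k$ if it contains a pattern $c$ with $v_k(c)\ge\zeta$. Let $f(E)$ be the number of arms to which $E$ points. The function $f$ is nondecreasing in $E$ and is determined by $W$.

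*Step 1: a spread distribution on cores.* Let $(s,j,W)$ be useful and $k=(j,s_j)$. Under the measure $g_k\nu_W$, the transcripts with core $c$ have mass at most $P_s(c)v_k(c)$. The sum of $P_s(c)$ over all patterns is at most $(N+1)^t$. So the transcripts in $\mathcal G$ whose core has $v_k(c)<\zeta$ have mass at most $\alpha/4$, and the other transcripts in $\mathcal G$ have mass at least $\alpha/4$.

Normalize the latter, and let $w=w_{s,j,W}$ be the law of their core. Every pattern in the support of $w$ points to $k$. By Lemma A.5(ii),
$$w\{c:c\supseteq F\}\le\frac{4e}\alpha\,P_s(F)\quad\text{for every }F. \tag{6}$$
If $(s,j,W)$ is not useful, let $w$ be the point mass at $\emptyset$, which also satisfies (6).

*Step 2: a union of cores points to few arms.* Let $T=\lceil tD\rceil$. Given $(s,W)$, draw independent pairs $(j_i,c_i)$ for $i\le T$, with $j_i$ uniform and $c_i\sim w_{s,j_i,W}$. Put $U_i=c_1\cup\dots\cup c_i$ and $U_0=\emptyset$. We claim that, for some $I_0=O(t^2D\log K)$,
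$$I(s;W,c_1,\dots,c_T)\le I_0\qquad\text{and}\qquad\mathbb Ef(U_T)\le I_0. \tag{7}$$

By (6), given $(s,W)$, each $c_i$ equals $c$ with probability at most $(4e/\alpha)\tau(c)$. The sum of $\tau(c)$ over patterns is at most $(1+D)^t$. Each $c_i$ therefore has relative entropy $O(t\log K)$ with respect to one fixed law. With the bound on $I(s;W)$, this proves the first inequality.

For the second, fix a pattern $c$. If $c\subseteq U_T$, each letter of $c$ can be assigned to an index $i$ whose core contains it. There are at most $T^t$ assignments, and each uses at most $t$ indices. By independence and (6),
$$\mathbb P(c\subseteq U_T\mid s,W)\le(4eT/\alpha)^t\,P_s(c).$$
For a fixed set of agents, the sum of $P_s(c)v_k(c)$ over the patterns on that set has expectation $P_s(g_k)$ given $s$. This holds because the $\hat P_n$ are independent and unbiased. By (1), the expected number of arms outside $A_s$ to which $U_T$ points is thus at most
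$$(4eT/\alpha)^t\,\zeta^{-1}(N+1)^t\,\delta=K^{O(t)}\delta\le1,$$
provided that $C$ is large enough. This is the only use of the hypothesis $\delta\le K^{-Ct}$.

Let $\Lambda_0$ be the set of all arms to which $U_T$ points. Then $\mathbb E|\Lambda_0|\le m+1\le2q$. Lemma A.4 with $\theta=e$ gives $\mathbb E|\Lambda_0\cap A_s|\le I(s;W,U_T)+2e$. Adding the arms outside $A_s$ proves (7).

*Step 3: a random set that points to few arms.* Let $X$ contain each letter $x$ independently with probability
$$\rho(x)=t\min\{\tau(x),1/B\}\le1/20,$$
and extend $\rho$ to finite sets by multiplication. Since $\sum_x\rho(x)\le T$, we have $\mathbb P(X=\emptyset)\ge e^{-2T}$. With $\lambda=T/I_0$, define
$$\Phi(E)=-\log\mathbb E_X\exp\big(-\lambda f(E\cup X)\big).$$
This function is nonnegative and nondecreasing, and $\Phi(E)\le2T+\lambda f(E)$. By (7), $\mathbb E\Phi(U_T)\le3T$. Hence there is a fixed $i<T$ with
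$$\mathbb E\big[\Phi(U_{i+1})-\Phi(U_i)\big]\le3. \tag{8}$$

Let $V=(W,U_i)$. Let $\mathbb G$ be the law of $X$ reweighted by the density $\exp\big(\Phi(U_i)-\lambda f(U_i\cup X)\big)$. It is determined by $V$. Under its original law, $X$ conditioned on containing $c$ is distributed as $c\cup X$. So for every finite $c$,
$$\mathbb G(c\subseteq X)=\rho(c)\,e^{-\Psi(c)},\qquad\text{where }\Psi(c)=\Phi(U_i\cup c)-\Phi(U_i)\ge0. \tag{9}$$
The relative entropy of $\mathbb G$ with respect to the original law equals $\Phi(U_i)-\lambda\,\mathbb E_{\mathbb G}f(U_i\cup X)$, and is nonnegative. Averaging over $V$ gives
$$\mathbb E\big[\mathbb E_{\mathbb G}f(X)\big]\le\mathbb E\Phi(U_i)/\lambda\le3I_0. \tag{10}$$

*Step 4: the random set still finds the hidden arms.* Let $j=j_{i+1}$, which is uniform and independent of $(s,V)$, and let $w=w_{s,j,W}$. By (8) and Markov's inequality, $\sum_cw(c)\Psi(c)\le30$ with probability at least $9/10$. By (5), with probability at least $1/2$ this holds and $(s,j,W)$ is useful. Fix such an outcome and put
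$$Z=\sum_cw(c)\,\frac{\mathbb 1\{c\subseteq X\}}{\rho(c)} .$$
By (9) and Jensen's inequality, $\mathbb E_{\mathbb G}Z\ge e^{-30}$.

Every letter of a core satisfies $P_s(x)\le\min\{\tau(x),1/B\}=\rho(x)/t$. Using (9) and then (6),
$$\mathbb E_{\mathbb G}Z^2\le\sum_{c,c'}\frac{w(c)w(c')}{\rho(c\cap c')}\le\sum_cw(c)\sum_{F\subseteq c}\frac{w\{c':c'\supseteq F\}}{\rho(F)}\le\frac{4e}\alpha\Big(1+\frac1t\Big)^t\le16e^2m .$$
If $Z>0$, then $X$ points to $(j,s_j)$. By the Cauchy–Schwarz inequality, this has $\mathbb G$-probability at least $\kappa/m$, where $\kappa=e^{-62}/16$.

Now let
$$\Lambda=\{k:\mathbb G(X\text{ points to }k)\ge\kappa/m\},$$
which is determined by $V$. We have just shown that $\mathbb E|\Lambda\cap A_s|\ge m/2$, and (10) gives $\mathbb E|\Lambda|\le3I_0m/\kappa$. Lemma A.4 with $\theta=e$, together with (7) and $q\ge m$, yields
$$\frac m2\le\Big(1+\frac{3e}\kappa\Big)I_0=O\big(t^2NL\log^2K\big).$$
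Since $m\ge\sqrt K/2$ and $L=pK$, the proposition follows. ∎

**Proof of Corollary 5.3.** Since $t=O(\log K)$, the choice $\delta=\exp(-\log^3K)$ satisfies the hypothesis of Proposition 5.2 for large $K$. All logarithmic factors are $K^{o(1)}$, so Propositions 4.1, 4.2, 5.1 and 5.2 give the exponent $\max\{a/3,\,a-1/2\}$. For $a\le3/4$ this maximum is $a/3$, and Proposition 5.2 is not needed. ∎
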